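\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\CR}{\mathsf{cr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\allowdisplaybreaks

\begin{document}

\title{Deterministic Size-Blind Routing with Power $s^\alpha$ is at Best $m^{\alpha-1}$-Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can jobs be routed to $m$ speed-scalable servers by a rule that learns the size of a job only after routing it irrevocably? Join-the-shortest-queue, least-work-left and round robin are all \emph{size-blind} in this sense. For flow time plus energy with power function $s^\alpha$, $\alpha>1$, Vaze and Nair showed that these rules have competitive ratio $\Omega(m^{1-1/\alpha})$. We determine how far that bound can be raised. When job sizes are unrestricted, every deterministic size-blind policy has competitive ratio at least $m^{\alpha-1}$, whatever its scheduling and speeds. This is tight up to an additive $1$: the ratio $m^{\alpha-1}+1$ can be attained with any routing rule, even one that uses a single server. When the largest job is known to be at most $\mu\ge16$ times the smallest, the best deterministic size-blind ratio is $\Theta(\min\{m,\log\mu/\log\log\mu\}^{\alpha-1})$ for fixed $\alpha$. Finally, for fixed $m$ and $\alpha$ and an oblivious adversary, there is a threshold at $\log_2\log_2\log_2\mu\pm O(1)$ random bits. Below it the ratio remains at least $m^{\alpha-1}/2$, and above it a ratio depending only on $\alpha$ is attainable.
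\end{abstract}

\section{Introduction}

A dispatcher in front of a bank of servers often has to place a job before the job has been examined. The standard rules are designed for this situation. Join-the-shortest-queue (JSQ) looks at queue lengths, least-work-left (LWL) at unfinished work, and round robin at its own last decision. Such rules may use detailed information about earlier jobs, but they do not use the size of the job being placed. We call them \emph{size-blind}.

With \emph{speed scaling}, a server that has been sent too much work can compensate by running faster, drawing power $P(s)=s^\alpha$ at speed $s$. Poor routing is then paid for partly in delay and partly in energy. The usual objective is therefore \emph{flow time plus energy}, where flow time is the total time that jobs spend in the system.

In this paper we find the worst case price of size-blind routing for this objective. Performance is measured by the competitive ratio, the worst ratio over all inputs of the cost of an online policy to the optimal offline cost.

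\subsection{Prior Work}

\subsubsection{Single Server}
The objective is due to Albers and Fujiwara \cite{AF}. Bansal, Chan and Pruhs \cite{BCP} obtained a $(3+\epsilon)$-competitive algorithm by combining shortest remaining processing time (SRPT) scheduling with a speed determined by the number of unfinished jobs. Andrew, Lin and Wierman \cite{ALW} showed that the ratio is $2$ when the power is set equal to that number. Thus, once jobs have been routed, the remaining decisions can be made online at the loss of a factor of $2$.

\subsubsection{Multiple Servers}
At fixed speeds, no online algorithm for flow time is constant competitive on two or more servers \cite{LR}. Vaze and Nair \cite{VN} showed that speed scaling changes this for SRPT, with a competitive ratio of at most $4(2-1/m)^\alpha$ on $m$ servers. Their algorithm migrates jobs between servers.

Migration can be avoided if the router sees the size of the arriving job. Ratios of $O(\alpha)$ \cite{GKP} and $O(\alpha/\log\alpha)$ \cite{DH} are known, even for heterogeneous servers. Another approach groups jobs into geometric size classes and balances each class separately. It has been used at fixed speeds \cite{AA,CGKK}, with speed scaling \cite{LLTW}, and as a set of ``guardrails'' on an arbitrary dispatcher under stochastic input \cite{GSH}.

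Sizes are not needed either if the router can toss fresh coins for every job. Greiner, Nonner and Souza \cite{GNS} showed that uniformly random routing loses only a factor depending on $\alpha$. For Poisson arrivals, random routing is constant competitive even with static speeds \cite{VN}; see \cite{Khanna} for recent results on networks.

For deterministic size-blind routing, we know of two earlier lower bounds, both $\Omega(m^{1-1/\alpha})$. Vaze and Nair \cite[Sec.~IV-A]{VN} prove this bound for LWL, JSQ, round robin and routing to the historically least loaded server, using bursts tailored to these rules. Azar, Devanur, Huang and Panigrahi \cite{ADHP} prove it for non-clairvoyant immediate dispatch, where a size stays hidden until the job completes. Neither result covers a general router that can use the sizes of the jobs it has already placed.

This leaves two questions. (i) What is the true competitive ratio of the greedy rules, and can any deterministic size-blind rule do better? (ii) How much does it help to bound the variation in job sizes, or to allow a few random bits?

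\subsection{Our Contributions}

Throughout, there are $m\ge2$ identical servers, $P(s)=s^\alpha$ with $\alpha>1$, and $\log$ is to base $2$. The \emph{spread} of an input is the ratio of its largest job size to its smallest.

\begin{itemize}
\item With unrestricted spread, every deterministic size-blind policy has competitive ratio at least $m^{\alpha-1}$ (Theorem~\ref{thm:lb}). For $\alpha=3$, this raises the bound of \cite{VN} from $\Omega(m^{2/3})$ to $m^2$. It holds even if scheduling and speeds are optimized offline after the routing is done.

\item This bound cannot be raised by more than $1$, since every routing rule is $(m^{\alpha-1}+1)$-competitive with suitable speeds (Theorem~\ref{thm:any}). So in the worst case, the best deterministic size-blind router is within an additive $1$ of sending every job to the same server. When each server uses SRPT with power equal to its queue length, all of these routers have ratio exactly $2m^{\alpha-1}$ (Corollary~\ref{cor:exact}).

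\item If the spread is known to be at most $\mu\ge16$, the best deterministic size-blind ratio is
\[
\Theta\left(\min\left\{m,\frac{\log\mu}{\log\log\mu}\right\}^{\alpha-1}\right),
\]
with constants depending only on $\alpha$ (Theorems~\ref{thm:block} and~\ref{thm:lbmu}). The upper bound comes from a blocking rule that can be added to any size-blind router. The instances in \cite[Sec.~IV-A]{VN} have spread polynomial in $m$. In that range, blocking reduces the ratio of the greedy rules from a power of $m$ to a power of $\log m$.

\item For fixed $m$ and $\alpha$, a size-blind policy with $\log\log\log\mu-O(1)$ random bits still has ratio at least $m^{\alpha-1}/2$. With $\log\log\log\mu+O(1)$ bits, a ratio depending only on $\alpha$ is attainable against an oblivious adversary, however many jobs arrive (Theorems~\ref{thm:randlb} and~\ref{thm:hash}).
\end{itemize}

\section{System Model}

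An input $\sigma$ is a finite sequence of jobs $j=1,2,\dots$, with release times $a_1\le a_2\le\cdots$ and sizes $w_j>0$. Jobs released at the same time are presented one by one. Server $i$ runs at a speed $s_i(t)\ge0$. It may preempt jobs and may divide its speed among several of them, but no job is processed by two servers at once. If $n(t)$ is the number of released and unfinished jobs, the cost of a schedule is $C=F+E$, where
\[
F=\int n(t)\,dt,\qquad E=\int\sum_{i=1}^m s_i(t)^\alpha\,dt .
\]

The benchmark $\opt$ is an optimal offline schedule, which may migrate jobs. Write $F_o$ and $E_o$ for its flow time and energy, $u(t)$ for its total processing rate, and $p_o(t)$ for its total power. With $W=\sum_jw_j$, we have
\begin{equation}\label{eq:basic}
u(t)^\alpha\le m^{\alpha-1}p_o(t),\qquad W\le C_{\opt}.
\end{equation}
The first inequality is convexity. The second holds because $s\le1+s^\alpha$ and different busy servers work on different jobs.

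\begin{definition}
A deterministic \emph{size-blind router} chooses the server for job $j$ as a function of
\begin{equation}\label{eq:history}
(a_1,w_1,\dots,a_{j-1},w_{j-1},a_j).
\end{equation}
The job is processed only on that server. A deterministic \emph{size-blind policy} is such a router together with deterministic online rules for scheduling and speeds. These rules may use $w_j$ as soon as job $j$ has been routed.
\end{definition}

Under a deterministic policy, the queue lengths and workloads seen by job $j$ are functions of \eqref{eq:history}. The definition therefore includes JSQ and LWL with any deterministic tie-breaking. It does not include the SRPT-based routers of \cite[Sec.~IV-B]{VN}, which inspect the arriving job.

A size-blind policy \emph{with $b$ random bits} is a probability distribution over at most $2^b$ deterministic size-blind policies. The adversary is oblivious, that is, the input does not depend on the random choice. For $1\le\mu\le\infty$, define
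\[
\CR_A(\mu)=\sup_{\sigma}\frac{\Exp{C_A(\sigma)}}{C_{\opt}(\sigma)},
\]
where $\sigma$ ranges over inputs of spread at most $\mu$. The policy $A$ may depend on $m$, $\alpha$ and $\mu$. The usual competitive ratio is $\CR_A(\infty)$. For $16\le\mu<\infty$, put
\[
\ell(\mu)=\frac{\log\mu}{\log\log\mu}\ge2.
\]

\section{Deterministic Competitive Ratio: Upper Bounds}

For $\beta>0$, let SRPT$(\beta)$ be the rule under which each server $i$ schedules its own jobs by SRPT at speed $(\beta n_i(t))^{1/\alpha}$, where $n_i(t)$ is its queue length. We use the following result of \cite{ALW}: on one server with power function $s^\alpha/\beta$, SRPT at speed $(\beta n(t))^{1/\alpha}$ is $2$-competitive for flow time plus energy. The comparison includes schedules that divide the speed among jobs, since SRPT minimizes flow time for any given speed profile \cite{Schrage}.

\begin{lemma}\label{lem:single}
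Fix an assignment of jobs to servers. Suppose some schedule that respects it has flow time $F'$ and energy $E'$. Then SRPT$(\beta)$ with this assignment costs at most $(1+\beta)(F'+E'/\beta)$.
\end{lemma}
\begin{proof}
Under SRPT$(\beta)$ we have $E=\beta F$. Summing the result of \cite{ALW} over the servers gives $2F=F+E/\beta\le2(F'+E'/\beta)$. The cost is $(1+\beta)F$.
\end{proof}

It is therefore enough to exhibit a cheap offline schedule for the assignment that a router produces. We describe such schedules by \emph{offering} processing rates to released jobs. A job is complete once its offers add up to its size. Later offers are discarded, which can only save energy.

\subsection{Arbitrary Routing}

\begin{theorem}\label{thm:any}
For $0<\beta\le m^{\alpha-1}$, any routing rule followed by SRPT$(\beta)$ is $(1+1/\beta)m^{\alpha-1}$-competitive. For $\beta=m^{\alpha-1}$, this ratio is $m^{\alpha-1}+1$.
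\end{theorem}
\begin{proof}
Offer each job, on its assigned server, the rate that it receives under $\opt$. The flow time is $F_o$. The server speeds add up to $u(t)$, so the total power is at most $u(t)^\alpha\le m^{\alpha-1}p_o(t)$. By Lemma~\ref{lem:single}, the cost is at most
\[
(1+\beta)\Bigl(F_o+\frac{m^{\alpha-1}}{\beta}E_o\Bigr)\le\Bigl(1+\frac1\beta\Bigr)m^{\alpha-1}C_{\opt}.\qedhere
\]
\end{proof}

\subsection{Jobs of Bounded Spread}\label{sec:block}

Following \cite{AA,GSH}, we try to spread each size class over many servers. A size-blind router does not know the class of the arriving job, so it will avoid the servers that are overloaded in \emph{any} class.

Fix integers $B\ge2$ and $r\ge1$. Job $j$ has \emph{class} $k\in\mathbb Z$ if $B^{k-1}<w_j\le B^k$. An input of spread at most $B^{L-1}$ has at most $L$ nonempty classes.

The \emph{successor} $j^+$ of a class-$k$ job $j$ is the first job such that the class-$k$ jobs with indices in $(j,j^+]$ have total size at least $rB^k$. Let $e_j=a_{j^+}$. If there is no such job, set $j^+=e_j=\infty$. The set of \emph{recent} jobs after the $h$th arrival is
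\[
\cR_h=\{j:\ j\le h<j^+\}.
\]
Recent jobs are always counted with their original sizes, whether or not they have been completed. Three facts follow from the definition.
\begin{enumerate}
\item[(R1)] $\cR_h$ is determined by $w_1,\dots,w_h$, and $\cR_h\subseteq\cR_{h-1}\cup\{h\}$.
\item[(R2)] The class-$k$ jobs in $\cR_h$ other than the oldest have total size less than $rB^k$. Including the oldest, the total is less than $(r+1)B^k$.
\item[(R3)] The jobs with $a_j\le t<e_j$ form the set $\cR_h$, where $h$ is the last job released by time $t$.
\end{enumerate}

Call an assignment of jobs to a finite set of destinations \emph{balanced} if, for all $h$ and $k$, the class-$k$ jobs of $\cR_h$ at any one destination have total size at most $2B^k$. The next lemma, proved in Appendix~\ref{app:old}, says that under a balanced assignment it is cheap to finish the jobs that are no longer recent.

\begin{lemma}\label{lem:old}
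For any balanced assignment, there are offers and numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\le B^2F_o$ such that the following hold.
\begin{enumerate}
\item[(a)] Every job $j$ with a successor is offered at least $w_j$ units of work by time $e_j+\Delta_j$.
\item[(b)] The total rates $y_i(t)$ offered at the destinations $i$ satisfy
\[
\sum_iy_i\le2u,\qquad \sum_iy_i^\alpha\le2^\alpha(m/r)^{\alpha-1}p_o .
\]
\end{enumerate}
\end{lemma}

The blocking policy $\mathcal B$ has integer parameters $B\ge2$ and $1\le L<m$, and uses $r=\lfloor(m-1)/L\rfloor$. When job $h$ arrives, a server is \emph{blocked} if, for some $k$, its class-$k$ jobs in $\cR_{h-1}$ have total size at least $B^k$. The job goes to an unblocked server, chosen by any deterministic size-blind rule. The servers use SRPT$(1)$.

\begin{theorem}\label{thm:block}
On inputs of spread at most $B^{L-1}$, the policy $\mathcal B$ is well defined and has competitive ratio at most
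\begin{equation}\label{eq:block}
4B^2+8^\alpha L^{\alpha-1}.
\end{equation}
Consequently, for $16\le\mu<\infty$, some deterministic size-blind policy $A$ has $\CR_A(\mu)=O(\min\{m,\ell(\mu)\}^{\alpha-1})$, with a constant depending only on $\alpha$.
\end{theorem}

Wider classes are fewer, which saves energy but increases flow time. Equalizing the two terms of \eqref{eq:block} is what produces the factor $\log\log\mu$.

\begin{proof}
By (R2), each class blocks at most $r$ servers. Since $Lr<m$, an unblocked server always exists. By (R1) and induction on $h$, the router is size-blind and its assignment is balanced. Also $r\ge1$ and $(r+1)L\ge m$, so $m/r\le2L$.

Take the offers of Lemma~\ref{lem:old}. In addition, offer each class-$k$ job $j$ the rate $w_j/B^k$ during $[a_j,\min\{a_j+B^k,e_j\})$. If $a_j+B^k\le e_j$, the additional offer completes the job by time $a_j+B^k$. Otherwise, the job is complete by time $e_j+\Delta_j\le a_j+B^k+\Delta_j$. Since $B^k<Bw_j$, we obtain from \eqref{eq:basic} that
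\[
F'\le BW+B^2F_o\le2B^2C_{\opt}.
\]

By (R3) and balance, the additional rate at a server is at most $2$ per class, and so at most $2L$ in all. The additional offers amount to at most $W$ units of work. On their own, they therefore need energy at most $(2L)^{\alpha-1}W$. Using $(x+y)^\alpha\le2^{\alpha-1}(x^\alpha+y^\alpha)$,
\[
E'\le2^{\alpha-1}(2L)^{\alpha-1}(2^\alpha E_o+W)\le\tfrac12\,8^\alpha L^{\alpha-1}C_{\opt}.
\]
Lemma~\ref{lem:single} with $\beta=1$ now gives \eqref{eq:block}.

For the last statement, let $\Gamma=\max\{1,6/(\alpha-1)\}$ and
\[
L=1+\lceil\Gamma\ell(\mu)\rceil,\qquad B=\lceil L^{(\alpha-1)/2}\rceil .
\]
We have $\log L\ge\log\ell(\mu)\ge\frac13\log\log\mu$. Hence $(L-1)\log B\ge\log\mu$. If $L<m$, then \eqref{eq:block} is at most $(16+8^\alpha)L^{\alpha-1}$. If $L\ge m$, Theorem~\ref{thm:any} gives a ratio of at most $2m^{\alpha-1}$. In both cases the ratio is $O(\min\{m,L\}^{\alpha-1})$, and $L=O(\ell(\mu))$.
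\end{proof}

\section{Deterministic Competitive Ratio: Lower Bounds}

All our lower bounds come from one construction. An \emph{$L$-coloring} is a rule that gives job $j$ a color in $\{1,\dots,L\}$ as a function of the history \eqref{eq:history}.

\begin{lemma}\label{lem:color}
Let $L\ge1$, $1\le g\le m$ and $M\ge9\alpha^2$ be integers, and put $\rho=(m/g)^{\alpha-1}$. For every $L$-coloring there is an input of spread at most $(\rho M^5)^{L-1}$ with the following property. Every schedule that uses at most $g$ servers for the jobs of each color satisfies
\begin{equation}\label{eq:color}
\frac FM+E\ge\Bigl(1-\frac{9\alpha^2}{M}\Bigr)\rho\,C_{\opt}.
\end{equation}
\end{lemma}

We first draw the consequences and then prove the lemma.

\subsection{Size-Blind Policies}

\begin{theorem}\label{thm:lb}
Every deterministic size-blind policy $A$ has $\CR_A(\infty)\ge m^{\alpha-1}$.
\end{theorem}
\begin{proof}
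Color each job by the server to which $A$ sends it. Apply Lemma~\ref{lem:color} with $L=m$ and $g=1$, and let $M\to\infty$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $0<\beta\le m^{\alpha-1}$. With unrestricted spread, every deterministic size-blind router followed by SRPT$(\beta)$ has competitive ratio exactly $(1+1/\beta)m^{\alpha-1}$.
\end{corollary}
\begin{proof}
Since $E=\beta F$, the cost is $\frac{1+\beta}{\beta+1/M}(F/M+E)$. The lower bound follows as in Theorem~\ref{thm:lb}. The upper bound is Theorem~\ref{thm:any}.
\end{proof}

For example, round robin with SRPT$(1)$ is $2$-competitive for equal sizes \cite[Sec.~III-B]{VN}. For arbitrary sizes its ratio is exactly $2m^{\alpha-1}$.

\begin{theorem}\label{thm:lbmu}
For $16\le\mu<\infty$, every deterministic size-blind policy $A$ has $\CR_A(\mu)=\Omega(\min\{m,\ell(\mu)\}^{\alpha-1})$, with a constant depending only on $\alpha$.
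\end{theorem}
\begin{proof}
Let $M=\lceil18\alpha^2\rceil$, $\gamma=1/(\alpha-1+5\log M)$ and $L=\min\{m,\lceil\gamma\ell(\mu)\rceil\}$. Split the servers into $L$ groups of size at most $g=\lceil m/L\rceil$. Color each job by the group to which it is sent. Since $m/L\le g\le2m/L$, we have $(L/2)^{\alpha-1}\le\rho\le L^{\alpha-1}$.

Moreover, $L-1\le\gamma\ell(\mu)$ and $L\le\log\mu$, so
\[
(L-1)\log(\rho M^5)\le\gamma\ell(\mu)\cdot\frac{\log\log\mu}{\gamma}=\log\mu .
\]
The input of Lemma~\ref{lem:color} thus has spread at most $\mu$. It gives $\CR_A(\mu)\ge\frac12(L/2)^{\alpha-1}$.
\end{proof}

\subsection{The Adversary}

A long stream of small jobs that brings work at rate $\lambda$ needs power about $g^{1-\alpha}\lambda^\alpha$ on $g$ servers. This is $\rho$ times what it needs on $m$ servers. The adversary cannot choose the color of a job, but it can let the size depend on the color, so that each color forms its own stream.

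The router's defense is to interleave the streams, which lowers the rate of each. Two features of the construction defeat this. First, higher colors need much more power. Time spent on them therefore pays for the thinning of the lower colors. Second, higher colors live on much shorter time scales. An interruption by a lower color therefore saves little compared with its own cost. Geometric time scales are familiar from \cite{LR}; here the router decides the order in which they occur.

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Put $S=\rho M^4$. For each color $c$, define a batch size, a duration and a power by
\[
K_c=mM^c,\qquad \tau_c=S^{-c},\qquad \pi_c=\rho MK_c .
\]
Define a rate $\lambda_c$, a job size $x_c$ and an energy $z_c$ by
\[
g^{1-\alpha}\lambda_c^\alpha=\pi_c,\qquad x_c=\frac{\lambda_c\tau_c}{K_c},\qquad z_c=\pi_c\tau_c .
\]
Then $x_c/x_{c+1}=\rho M^{5-1/\alpha}$, which gives the bound on the spread. Also
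\begin{equation}\label{eq:geom}
\frac{\pi_{c+1}}{\pi_c}=M,\qquad \frac{z_{c+1}}{z_c}=\frac MS\le\frac1M .
\end{equation}

\noindent{\bf The input.} The adversary keeps a clock and one counter per color, all initially zero. While the clock is less than $1$, it repeats the following steps.
\begin{enumerate}
\item Compute the color $c$ that a job released now would get. Release a job of size $x_c$ and increase counter $c$ by one.
\item If counter $c$ has reached $K_c$, advance the clock by $\tau_c$, and then reset counters $c,c+1,\dots,L$ to zero. The elapsed interval is a \emph{pause of order $c$}.
\end{enumerate}
At most $\sum_cK_c$ jobs are released between pauses, and each pause lasts at least $\tau_L$. So the input is finite.

Let $N_c$ be the number of pauses of order $c$, and let $T_c=N_c\tau_c$. Write $N_{<c}=\sum_{d<c}N_d$ and $T_{>c}=\sum_{d>c}T_d$. Since $\sum_cT_c\ge1$,
\begin{equation}\label{eq:Z}
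Z:=\sum_cN_cz_c=\sum_c\pi_cT_c\ge\pi_1=Sz_1 .
\end{equation}

\noindent{\bf Claim 1:} $Z\ge(1-5\alpha^2/M)\rho\,C_{\opt}$.

We give a schedule that clears colors $L,L-1,\dots,c$, in this order, during each pause of order $c$. At the start of any pause, the number of unfinished jobs of color $d$ then equals counter $d$, and so is at most $K_d$.

If the pause starts at time $t$, color $d\ge c$ is cleared during $[t+\tau_{d+1},t+\tau_d]$, where $\tau_{L+1}:=0$. The length of this interval lies between $\tau_d/\kappa$ and $\tau_d$, where $\kappa=(1-1/M)^{-1}$. Give each server at most $K_d/m$ of the jobs. Speed $\kappa\lambda_d/m$ suffices, so the energy is at most
\[
\tau_d\,m(\kappa\lambda_d/m)^\alpha=\kappa^\alpha z_d/\rho .
\]
Only colors $1,\dots,d$ are present during the interval. The flow time accumulated in it is thus at most $2K_d\tau_d=2z_d/(\rho M)$. Its total cost is at most $\kappa^{\alpha+2}z_d/\rho$.

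By \eqref{eq:geom}, the whole pause costs at most $\kappa^{\alpha+3}z_c/\rho$. After the last pause, clear the remaining jobs as in one more pause of order $1$. By \eqref{eq:Z},
\[
\rho\,C_{\opt}\le\kappa^{\alpha+3}(Z+z_1)\le\kappa^{\alpha+4}Z .
\]
Claim 1 follows, as $\kappa^{-\alpha-4}\ge1-(\alpha+4)/M\ge1-5\alpha^2/M$.

\smallskip
\noindent{\bf Claim 2:} Every schedule that uses at most $g$ servers per color has $F/M+E\ge(1-4\alpha^2/M)Z$.

Let $v_c(t)$ be the total rate at which the schedule processes color $c$, and let $F_c$ be the flow time of that color. Put $E_c=\int g^{1-\alpha}v_c(t)^\alpha dt$. Superadditivity of $s^\alpha$ on each server, followed by convexity across the servers of each color, gives $E\ge\sum_cE_c$. The tangent at $\lambda_c$ gives, for all $v\ge0$,
\begin{equation}\label{eq:tangent}
g^{1-\alpha}v^\alpha\ge\frac{\alpha\pi_c}{\lambda_c}\,v-(\alpha-1)\pi_c .
\end{equation}

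Set $\eta_c=\alpha\rho M^2\tau_c$, so that $\eta_c/M=(\alpha\pi_c/\lambda_c)x_c$. Let $U_c$ be the union of the intervals $[a_j,a_j+\eta_c]$ over the jobs of color $c$. Removing the interiors of the pauses of order less than $c$ from $[0,\sum_dT_d]$ leaves $1+N_{<c}$ closed intervals, some of which may be points. These contain all release times, and their total length is $T_c+T_{>c}$. Hence
\begin{equation}\label{eq:U}
|U_c|\le T_c+T_{>c}+(1+N_{<c})\eta_c .
\end{equation}

Each job of color $c$ is either processed entirely within $U_c$ or has flow time more than $\eta_c$. In the second case it contributes at least $(\alpha\pi_c/\lambda_c)x_c$ to $F_c/M$. The jobs of color $c$ have total size at least $N_cK_cx_c=\lambda_cT_c$. Integrating \eqref{eq:tangent} over $U_c$ and using \eqref{eq:U}, we get
\begin{align}
\frac{F_c}{M}+E_c&\ge\alpha\pi_cT_c-(\alpha-1)\pi_c|U_c|\nonumber\\
&\ge\pi_cT_c-(\alpha-1)\pi_cT_{>c}\nonumber\\
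&\qquad-\alpha^2\rho M^2z_c(1+N_{<c}).\label{eq:percolor}
\end{align}

It remains to sum the two losses. By \eqref{eq:geom} and \eqref{eq:Z},
\begin{align*}
\sum_c\pi_cT_{>c}&=\sum_dT_d\sum_{c<d}\pi_c\le\frac{2Z}{M},\\
\sum_cz_c(1+N_{<c})&=\sum_cz_c+\sum_dN_d\sum_{c>d}z_c\\
&\le\frac{2Z}{S}+\frac{2MZ}{S}\le\frac{3Z}{\rho M^3}.
\end{align*}
Since $2(\alpha-1)\le\alpha^2$, summing \eqref{eq:percolor} over $c$ proves Claim~2. The two claims together give \eqref{eq:color}.
\end{proof}

\begin{rem}
Claim 2 does not assume that the schedule is online. The schedule in Claim 1 uses neither migration nor preemption. So the lower bounds persist if the policy may choose its scheduling and speeds offline, while the benchmark is denied migration and preemption.
\end{rem}

\section{Randomized Routing}

Independent random routing escapes Theorem~\ref{thm:lb} \cite{GNS}, but it uses new random bits for every job. We now determine how many bits are needed in total, up to an additive term depending on $m$ and $\alpha$.

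\subsection{Lower Bound}

\begin{theorem}\label{thm:randlb}
Let $A$ be a size-blind policy with $b<\infty$ random bits. Then $\CR_A(\infty)\ge m^{\alpha-1}$. Moreover, there is a constant $b_0=b_0(m,\alpha)$ such that $\CR_A(\mu)\ge m^{\alpha-1}/2$ whenever $16\le\mu<\infty$ and $b\le\log\log\log\mu-b_0$.
\end{theorem}
\begin{proof}
Color each job by the list of servers chosen for it by the deterministic policies that make up $A$. There are at most $L=m^{2^b}$ colors, and each of these policies uses one server per color. Lemma~\ref{lem:color} with $g=1$ gives a single input on which all of them satisfy \eqref{eq:color}. Letting $M\to\infty$ proves the first statement.

For the second, take $M=\lceil18\alpha^2\rceil$ and $D=\log(m^{\alpha-1}M^5)$. The logarithm of the spread is at most $DL\le(Dm)^{2^b}$. With $b_0=\log\log(Dm)$, this is at most $\log\mu$.
\end{proof}

\subsection{Performance under Policy $\mathcal H$}

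The matching policy gives distinct labels to the recent jobs and hashes labels to servers. Few labels are needed, so a very small family of hash functions suffices. The next lemma, proved in Appendix~\ref{app:hash}, is a version of Rosenthal's inequality \cite{Rosenthal} for a small, almost independent sample space of the kind studied in \cite{NN}. Let $q=\lceil\alpha\rceil$.

\begin{lemma}\label{lem:hash}
Let $Q\ge2$ and $R>3qm^{q-1}\ln Q$ be integers. There is a list of $R$ maps $\{1,\dots,Q\}\to\{1,\dots,m\}$ such that, for a uniformly chosen map $\phi$ in the list and all $y_1,\dots,y_Q\ge0$ with sum $Y$,
\[
\mathbb E\sum_{i=1}^m\Bigl(\sum_{v:\phi(v)=i}y_v\Bigr)^{\alpha}\le2\alpha\,q!\Bigl(\sum_vy_v^\alpha+\frac{Y^\alpha}{m^{\alpha-1}}\Bigr).
\]
\end{lemma}

Given $\mu$, define recent jobs as in Section~\ref{sec:block}, with $B=2$ and $r=m$. There are at most $L=\lceil\log\mu\rceil+1$ classes. By (R2), each class has at most $2m$ recent jobs. Put $Q=2mL+1$, and let $R$ be the least power of two allowed by Lemma~\ref{lem:hash}.

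The policy $\mathcal H$ draws $\phi$ once, at the start. It gives job $h$ the smallest label $v\in\{1,\dots,Q\}$ not held by a job of $\cR_{h-1}$, and sends the job to server $\phi(v)$. The servers use SRPT$(1)$.

\begin{theorem}\label{thm:hash}
For $16\le\mu<\infty$, the size-blind policy $\mathcal H$ uses at most $\log\log\log\mu+O(\log m)$ random bits, with a constant depending only on $\alpha$, and
\[
\CR_{\mathcal H}(\mu)\le8\alpha\,3^\alpha\lceil\alpha\rceil!\,.
\]
\end{theorem}
\begin{proof}
The number of bits is $\log R$. Its bound follows from $R\le6qm^{q-1}\ln Q$ and $Q\le5m\log\mu$.

By (R1), the jobs in each $\cR_h$ have distinct labels. In particular, the assignment of jobs to labels is balanced. Take the offers of Lemma~\ref{lem:old}, with the labels as destinations. In addition, offer each job $j$ during $[a_j,e_j)$ the rate that it receives under $\opt$. (Keeping the rates of a given schedule under a random assignment is the idea of \cite{GNS}.)

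If $\opt$ completes $j$ by time $e_j$, the additional offer completes it no later. Otherwise, Lemma~\ref{lem:old} completes it at most $\Delta_j$ later than $\opt$ does. Hence $F'\le F_o+\sum_j\Delta_j\le5F_o$.

By (R3), at any time each label has at most one job with an additional offer. The additional rates of the labels thus have sum at most $u$, and their $\alpha$th powers have sum at most $p_o$. Let $y_v(t)$ be the total rate offered to label $v$. Lemma~\ref{lem:old}(b) and Minkowski's inequality give
\[
\sum_vy_v\le3u,\qquad\sum_vy_v^\alpha\le3^\alpha p_o .
\]
These rates do not depend on $\phi$. By Lemma~\ref{lem:hash} and \eqref{eq:basic}, $\Exp{E'}\le4\alpha\,q!\,3^\alpha E_o$. Now apply Lemma~\ref{lem:single} with $\beta=1$ for each $\phi$, and take expectations.
\end{proof}

\section{Concluding Remarks}

The weakness that Vaze and Nair found in the greedy rules is shared by all deterministic size-blind routers. For power $s^\alpha$ and unrestricted sizes, the best competitive ratio in this class lies between $m^{\alpha-1}$ and $m^{\alpha-1}+1$. Forcing a ratio of this order against a well-designed router takes a spread of $m^{\Theta(m)}$, for fixed $\alpha$. When the spread is only polynomial in $m$, the greedy rules are far from optimal, and blocking repairs them.

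Several questions remain. We have not closed the additive gap of $1$. The constants for bounded spread are not optimized, and the policies $\mathcal B$ and $\mathcal H$ are given $\mu$ in advance. Finally, our lower bounds do not apply to rules that use fresh randomness for every job, such as joining the shorter of two sampled queues. It would be interesting to know their competitive ratios under speed scaling.

\appendices

\section{Proof of Lemma~\ref{lem:old}}\label{app:old}

Let $u_k(t)$ be the total rate at which $\opt$ processes class $k$, so that $\sum_ku_k=u$. For each $k$, consider an auxiliary queue that receives the class-$k$ jobs and serves them one at a time, in order of index, at rate $u_k(t)$. This queue always has exactly as much unfinished work as $\opt$ has in class $k$. Let $d_h$ be the time at which job $h$ leaves its auxiliary queue. Put $\Delta_j=d_{j^+}-a_{j^+}$ if $j$ has a successor, and $\Delta_j=0$ otherwise.

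\smallskip
\noindent{\bf The delays.} Suppose that the auxiliary queue of class $k$ holds $n\ge1$ jobs, while $\opt$ holds $n_o$ jobs of that class. At most one of the $n$ jobs has been started. So the unfinished work is more than $(n-1)B^{k-1}$ and at most $n_oB^k$. Thus $n\le Bn_o$. Integrating over time and summing over $k$ gives
\begin{equation}\label{eq:fcfs}
\sum_h(d_h-a_h)\le BF_o .
\end{equation}

Next, suppose that class-$k$ jobs $j_1<\dots<j_n$ have the same successor $h$. The class-$k$ work with indices in $(j_1,h)$ is less than $rB^k$, and that with indices in $(j_n,h]$ is at least $rB^k$. So the class-$k$ work with indices in $(j_1,j_n]$ is less than $w_h\le B^k$. It is also at least $(n-1)B^{k-1}$, whence $n\le B$. With \eqref{eq:fcfs}, this gives $\sum_j\Delta_j\le B^2F_o$.

\smallskip
\noindent{\bf The offers.} While the auxiliary queue of class $k$ serves job $h$, offer every class-$k$ job $j\in\cR_{h-1}$ the rate
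\[
\frac{w_j}{rB^k}\,u_k(t).
\]
Such a job has already been released, since $j<h$. It receives this offer during the service of every class-$k$ job $h$ with $j<h\le j^+$. If $j$ has a successor, these jobs have total size at least $rB^k$. So $j$ is offered at least $w_j$ by time $d_{j^+}=e_j+\Delta_j$, which proves (a).

By (R2), the rates offered to class $k$ add up to at most $(r+1)u_k/r\le2u_k$. By balance, at most $2u_k/r$ is offered at any one destination. Summing over $k$ gives $\sum_iy_i\le2u$ and $y_i\le2u/r$. Hence, by \eqref{eq:basic},
\[
\sum_iy_i^\alpha\le(2u/r)^{\alpha-1}\,2u\le2^\alpha(m/r)^{\alpha-1}p_o,
\]
which proves (b). \qed

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Choose $R$ maps independently and uniformly at random. Fix a nonempty set $I$ of at most $q$ labels. The number of maps that are constant on $I$ is binomial with mean $Rm^{1-|I|}$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-Rm^{1-q}/3)<Q^{-q}$. There are at most $Q^q$ such sets. So some list satisfies, for all of them,
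\begin{equation}\label{eq:collide}
\Pr[\phi\text{ is constant on }I]\le2m^{1-|I|}.
\end{equation}
Fix this list.

Given the numbers $y_v$, rename the labels so that $y_1\le\dots\le y_Q$. This does not affect \eqref{eq:collide}. Define
\[
X_v=\sum_{v'\le v:\ \phi(v')=\phi(v)}y_{v'},\qquad\theta_v=\max\{y_v,Y/m\}.
\]
Add the labels of each server in increasing order. Since $X_v^\alpha-(X_v-y_v)^\alpha\le\alpha y_vX_v^{\alpha-1}$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_i\Bigl(\sum_{v:\phi(v)=i}y_v\Bigr)^\alpha\le\alpha\sum_vy_vX_v^{\alpha-1}.
\end{equation}

Expanding the $(q-1)$th power and using \eqref{eq:collide},
\[
\Exp{X_v^{q-1}}\le2\sum_{v_1,\dots,v_{q-1}\le v}\frac{y_{v_1}\cdots y_{v_{q-1}}}{m^{|\{v,v_1,\dots,v_{q-1}\}|-1}} .
\]
Sum over the indices from last to first. The choices of $v_l$ that repeat one of $v,v_1,\dots,v_{l-1}$ contribute at most $ly_v$. The other choices each carry a new factor $1/m$, and together contribute at most $Y/m$. Therefore
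\[
\Exp{X_v^{q-1}}\le2\prod_{l=1}^{q-1}(ly_v+Y/m)\le2\,q!\,\theta_v^{q-1}.
\]
As $0<\alpha-1\le q-1$, Jensen's inequality gives
\[
\Exp{X_v^{\alpha-1}}\le2\,q!\,\theta_v^{\alpha-1}\le2\,q!\bigl(y_v^{\alpha-1}+(Y/m)^{\alpha-1}\bigr).
\]
Taking expectations in \eqref{eq:telescope} completes the proof. \qed

\end{document}
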